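# Close in Cost: Sharp Last-Iterate Rates Separate Zero-Sum from Monotone Time-Varying Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergent time-varying game is defined by the convergence of its cost functions, but the known last-iterate guarantees for the extra gradient (EG) and optimistic gradient (OG) algorithms are stated in terms of gradients. We determine what convergence of the costs guarantees by itself. Suppose that smooth stage games stay within $\rho$ of a monotone game, uniformly in cost. With a constant step size, the worst-case last-iterate error of both algorithms is $\Theta(T^{-1/2}+\Phi(\rho))$. Here $\Phi(\rho)=\rho^{1/4}$ in general, $\Phi(\rho)=\rho^{1/3}$ for monotone stage games, and $\Phi(\rho)=\sqrt{\rho\log(e/\rho)}$ for convex-concave zero-sum stage games. The logarithm is necessary. Thus zero-sum and monotone games, which have the same rate without perturbations, have polynomially different rates with them, already for two players. We also find the exact conditions that guarantee convergence of play to a point: summability of $\rho_t^{1/2}$, $\rho_t^{2/3}$ and $\rho_t$, respectively. The proofs use an interpolation inequality for monotone games and a comparison of the trajectory with its own time shifts.

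## 1 Introduction

In a fixed smooth monotone game, the last iterates of EG and OG approach equilibrium at the rate $O(1/\sqrt T)$ (Cai et al. (2022)). Bilinear zero-sum games already attain this rate (Golowich et al. (2020a;b)). The static theory therefore does not distinguish zero-sum games from the much larger class of monotone games.

Chen & Yu (2025) study *convergent perturbed games*, whose costs are $f_t=f_\infty+g_t$ with $g_t\to0$. Write $G_t$ for the gradient feedback of $g_t$. On bounded action sets, they bound the last-iterate error by

$$O\Big(T^{-1/2}+\big(\textstyle\sum_{t\ge T/2}\max\|G_t\|\big)^{1/2}\Big).\tag{1}$$

Their definition concerns $g_t$, while their bound concerns $G_t$. The two can be far apart: in their first example, $g_t$ has order $t^{-2i}$ and $G_t$ has order $t^{-i}$. Costs are also the natural scale for comparing games, since an equilibrium remains an $O(\rho)$-equilibrium when costs change by at most $\rho$. This suggests the following question.

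> *If we know only how fast the costs converge, how fast do EG and OG converge, and does the answer depend on the kind of game being played?*

**Our contribution.** Let $\rho_t$ be the normalized uniform size of $g_t$. If $\rho_t\le\rho$ during the second half of the run, we prove that the error at time $T$ is $O(T^{-1/2}+\Phi(\rho))$, with $\Phi$ as follows.

| Stage games | $\Phi(\rho)$ | Rate $O(1/\sqrt T)$ holds for | Play converges if |
|---|---|---|---|
| smooth | $\rho^{1/4}$ | $\rho_t=O(t^{-2})$ | $\sum\rho_t^{1/2}<\infty$ |
| smooth and monotone | $\rho^{1/3}$ | $\rho_t=O(t^{-3/2})$ | $\sum\rho_t^{2/3}<\infty$ |
| smooth, convex-concave and zero-sum | $\sqrt{\rho\log(e/\rho)}$ | $\rho_t=O(1/(t\log t))$ | $\sum\rho_t<\infty$ |

Every entry is sharp in the worst case, for both algorithms and with two players. The constants do not depend on the dimension, the number of players or the shape of the action sets. The first row is a baseline, and the last two rows are the main results.

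For comparison, let $\rho_t=t^{-a}$. Even in smooth zero-sum games, $G_t$ can have order $\sqrt{\rho_t}$. Bound (1) then needs $a>2$ to give any rate and $a\ge4$ to give $O(1/\sqrt T)$. We obtain the exact worst-case rate for every $a>0$. Unlike (1), our results require smooth stage games, because without some regularity small costs say nothing about gradients.

**Organization.** Section 2 fixes the model. Section 3 states the upper bounds. Section 4 states the lower bounds and the criterion for convergence of play. Section 5 presents the extremal games, and Section 6 concludes. The proofs are in the appendices.

### 1.1 Related work

**Time-varying games.** Duvocelle et al. (2023) prove convergence to the equilibrium of a strictly monotone limit, and Feng et al. (2023) treat unconstrained bilinear games. The closest work is Chen & Yu (2025), whose model and algorithms we use. Zhang et al. (2022) and Anagnostides et al. (2023) bound cumulative equilibrium gaps by variation measures of the games and their equilibria. In matrix games of fixed size, cost and gradient perturbations are comparable, so our question does not arise there.

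**Inexact methods and last iterates.** Errors on the scale of function values are classically described by enlargements of monotone operators (Burachik et al. (1997)) or by inexact oracles (Devolder et al. (2014)). Monteiro & Svaiter (2010) use enlargements to prove best-iterate and ergodic rates for EG. Le et al. (2026) handle non-summable errors, bounded in norm, by regularizing the operator. For stochastic fixed-point iterations, Cortild et al. (2026) and Tamizholi et al. (2026) bound the last iterate through an auxiliary noiseless trajectory. Our logarithm is analogous to the one for last-iterate function values in nonsmooth minimization (Shamir & Zhang (2013); Harvey et al. (2019)).

**Borrowed ideas.** Our one-step potentials are those of Cai et al. (2022), and the error $\epsilon_k$ in Appendix B is that of Monteiro & Svaiter (2010). The averaging step in Lemma 1 is a form of the transportation formula of Burachik et al. (1999). Comparing an orbit with its shifts is familiar in nonlinear ergodic theory (Djafari Rouhani (1990)). Slow rotations as hard instances come from Golowich et al. (2020a;b).

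## 2 Notations and preliminaries

**Games.** There are $N$ players. The action set $\mathcal Z=\prod_i\mathcal Z^{(i)}$ is a compact convex subset of a Euclidean space, with diameter at most $D$. For $t\in\mathbb N\cup\{\infty\}$, the cost $f_t^{(i)}$ is continuous and is differentiable in $z^{(i)}$. Put $F_t=(\nabla_{z^{(i)}}f_t^{(i)})_i$, $g_t=f_t-f_\infty$ and $G_t=F_t-F_\infty$.

Game $t$ is *$L$-smooth* if $F_t$ is $L$-Lipschitz on $\mathcal Z$. It is *monotone* if $\langle F_t(z)-F_t(y),z-y\rangle\ge0$ on $\mathcal Z$. We measure perturbations by

$$\rho_t=\frac1{LD^2}\sum_{i=1}^N\max_{z\in\mathcal Z}|g_t^{(i)}(z)|.$$

We consider three increasingly restrictive assumptions.

**Assumption S.** *All games, including the limit, are $L$-smooth, and the limit is monotone.*

**Assumption M.** *Assumption S holds and every stage game is monotone.*

**Assumption Z.** *Assumption S holds, $N=2$, and $f_t^{(1)}=-f_t^{(2)}=\phi_t$ with $\phi_t$ convex-concave for every $t\le\infty$.*

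Under S, M and Z, respectively, we set

$$p=\tfrac12,\ \tfrac23,\ 1\qquad\text{and}\qquad\Phi(\rho)=\rho^{1/4},\ \rho^{1/3},\ \sqrt{\rho\log(e/\rho)}.$$

**Learning algorithms.** Starting from $z_0,w_0\in\mathcal Z$, both algorithms iterate

$$w_{k+1}=\Pi_{\mathcal Z}[z_k-\eta F_k(v_k)],\qquad z_{k+1}=\Pi_{\mathcal Z}[z_k-\eta F_k(w_{k+1})].\tag{2}$$

The action played is $v_k$, where $v_k=z_k$ for EG and $v_k=w_k$ for OG. We fix $\sigma=\eta L$, with $0<\sigma<1$ for EG and $0<\sigma<1/2$ for OG. The letters $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line.

**Proximity to equilibrium.** With $N_{\mathcal Z}$ the normal cone, the tangent residual of game $t$ is $r_t^{tan}(z)=\min_{a\in N_{\mathcal Z}(z)}\|F_t(z)+a\|$. The gap and total gap of the limit game are

$$\mathrm{Gap}(z)=\max_{y\in\mathcal Z}\langle F_\infty(z),z-y\rangle,\qquad \mathrm{TGap}(z)=\sum_i\Big(f_\infty^{(i)}(z)-\min_{y^{(i)}\in\mathcal Z^{(i)}}f_\infty^{(i)}(y^{(i)},z^{(-i)})\Big).$$

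Monotonicity makes each limit cost convex in its player's action. Hence $\mathrm{TGap}\le\mathrm{Gap}\le D\,r_\infty^{tan}$. The limit game has a Nash equilibrium, and its equilibria are the zeros of $\mathrm{Gap}$.

## 3 Last-iterate convergence results

We first show that games with close costs are almost monotone *jointly*, that is, when two points are evaluated in different games. We then use this property to compare the average velocity of the iterates over $h$ and $2h$ steps. Finally, we chain these comparisons up to a scale where boundedness of $\mathcal Z$ forces the average velocity to be small.

### 3.1 Approximate joint monotonicity of the games

**Lemma 1.** *Suppose that S, M or Z holds, and that $\rho_j,\rho_k\le\rho$, where $j,k\le\infty$. For all $y,z\in\mathcal Z$,*

$$\langle F_j(z)-F_k(y),z-y\rangle\ge-6LD^2\max\Big\{\rho,\ \rho^p\big(\|z-y\|/D\big)^{2-2p}\Big\},\tag{3}$$

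$$|\langle G_k(z),z-y\rangle|\le3LD^2\max\big\{\rho,\ \sqrt\rho\,\|z-y\|/D\big\}.\tag{4}$$

The exponent $2/3$ under M has a simple source. A general-sum cost controls $F$ only along its own player's directions. We therefore average over independent displacements of the players, of relative size $\tau$. The averaged operators differ by $O(\rho/\tau)$ along $z-y$, while monotonicity limits the averaging error to $O(\tau^2)$. The proof is in Appendix A.

### 3.2 Approximate monotonicity across time scales

**Definition 1.** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$. The $L$-Lipschitz operators $F_0,\dots,F_{T-1}$ are jointly $\omega$-monotone if*

$$\eta\langle F_j(z)-F_k(y),z-y\rangle\ge-\omega(\|z-y\|)\quad\text{for all }0\le j,k<T\text{ and }y,z\in\mathcal Z.\tag{5}$$

Define

$$R_k=\|z_k-z_{k-1}\|+\|z_k-w_k\|,\qquad E_h(k)=\|z_k-z_{k-h}\|^2/h^2.$$

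Call an integer interval $[k_0,k_1]\subseteq[1,T]$ an *$R$-window* if $R_k\le R$ throughout it.

**Lemma 2** (Doubling inequality). *Suppose that the operators are jointly $\omega$-monotone and that $[k_0,k_1]$ is an $R$-window. If $h\ge1$ and $k_0+2h<k\le k_1$, then*

$$E_h(k)\le\frac{h-1}{h+1}E_h(k-h)+\frac2{h+1}\Big(E_{2h}(k)+C\omega(hR)+\frac{CR^2}h\Big).$$

The two weights sum to exactly one, so each doubling of $h$ costs only an additive error. The proof is in Appendix B.2.

### 3.3 Last-iterate convergence of EG and OG

Summing the errors over dyadic scales gives a bound that requires no limit game.

**Theorem 1.** *Let $T\ge2$, and let $F_0,\dots,F_{T-1}$ be jointly $\omega$-monotone. If $r>0$ satisfies*

$$r^2\ge\max\Big\{\frac{D^2}T,\ \int_r^{2D}\frac{\omega(s)}s\,ds\Big\},$$

*then EG and OG satisfy $\eta\,r_{T-1}^{tan}(v_T)\le Cr$.*

For the moduli in Lemma 1, the largest scale dominates the integral under S and M. Under Z all scales contribute equally, which produces the logarithm.

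**Theorem 2** (Last-iterate convergence). *Suppose that S, M or Z holds. Let $T\ge4$ and $0<\rho\le1$, and assume $\rho_t\le\rho$ for $\lfloor T/2\rfloor\le t<T$. Then EG and OG satisfy*

$$\max\Big\{r_{T-1}^{tan}(v_T),\ \frac{\mathrm{Gap}(v_T)}D,\ \frac{\mathrm{TGap}(v_T)}D\Big\}\le CLD\Big(\frac1{\sqrt T}+\Phi(\rho)\Big).$$

*If $\mathcal Z$ contains a ball of radius $\iota D$ in its affine hull, then also $r_\infty^{tan}(v_T)\le r_{T-1}^{tan}(v_T)+3LD\sqrt\rho/\iota$.*

Since $\sqrt\rho\le\Phi(\rho)$, the tangent residual of the limit game has the same rate on every fixed $\mathcal Z$. The proofs are in Appendices B.3 and B.4.

## 4 Tightness and convergence of play

**Theorem 3** (Matching lower bounds). *Fix an algorithm, $\sigma$, and one of S, M and Z. There is $\rho_*>0$ with the following property. For all $0<\rho\le\rho_*$ and $T\ge1/\rho_*$, there are an initial point and a two-player game satisfying that assumption, with $\rho_t\le\rho$ for all $t$ and $\rho_t=0$ for $t\ge T-1$, such that*

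$$\mathrm{TGap}(v_T)\ge cLD^2\big(T^{-1/2}+\Phi(\rho)\big).$$

*If $T\ge\Phi(\rho)^{-2}$, the initial point can be an equilibrium of the limit game.*

In these games $F_{T-1}=F_\infty$, so the lower bound applies to every measure in Theorem 2. In particular, for $a>0$, the worst-case errors over games with $\rho_t\le(t+1)^{-a}$ are

$$\Theta\big(T^{-1/2}+T^{-a/4}\big),\qquad\Theta\big(T^{-1/2}+T^{-a/3}\big),\qquad\Theta\big(T^{-1/2}+T^{-a/2}\sqrt{\log T}\big)$$

under S, M and Z. As in the static lower bounds, the extremal game depends on $T$.

Whenever $\rho_t\to0$, Theorem 2 shows that play approaches the set of equilibria. It may still drift along that set forever. The next theorem says exactly when this is excluded.

**Theorem 4** (Convergence of play). *Fix an algorithm and one of S, M and Z.*

*(a) If $\sum_t\rho_t^p<\infty$, then $v_k$ converges to a Nash equilibrium of the limit game.*

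*(b) For every sequence $\bar\rho_t\in(0,1]$ with $\sum_t\bar\rho_t^{\,p}=\infty$, there is a game with two players and scalar actions, satisfying the assumption and $\rho_t\le\bar\rho_t$, in which play started at an equilibrium does not converge.*

Both theorems are proved in Appendix C.

## 5 Examples of time-varying games

The following games prove the lower bounds. By rescaling, we take $\eta=1$ and $L=\sigma$. Each player's action set is a Euclidean unit ball, so $D=2\sqrt2$. The actions are denoted by $x$ and $y$, and $c_1\le\sigma/32$ is a small constant.

Let $\kappa$ be the odd function with $\kappa'(s)=\max\{0,\min\{1,2-|s|\}\}$. Then $|\kappa|\le3/2$, the derivative $\kappa'$ is $1$-Lipschitz, and $\kappa'=1$ on $[-1,1]$. The signs $\varsigma\in\{-1,0,1\}$ below are chosen in Appendix C.

**Example 1** (Theorem 3 under S and M). Let $x,y\in\mathbb R^2$ and $\theta=\Phi(\rho)$. Put $\ell=\theta^2$ under S and $\ell=\theta$ under M, so that $\theta^2\ell=\rho$. Set

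$$f_\infty^{(1)}=\tfrac{\theta^2}2\|x\|^2+\theta(x_2y_1-x_1y_2)+\tfrac\sigma8(x_1-y_1)^2,$$

$$f_\infty^{(2)}=\tfrac{\theta^2}2\|y\|^2-\theta(x_2y_1-x_1y_2)+\tfrac\sigma8(x_1-y_1)^2,$$

$$g_k^{(1)}=-g_k^{(2)}=-c_1\rho\,\varsigma_k\,\kappa\big((x_1-y_1)/\ell\big).$$

The perturbation rewards each player for being slightly ahead of the other. It vanishes on the diagonal $x=y$, yet it pushes both players along the diagonal with force $c_1\rho/\ell$.

**Example 2** (Theorem 3 under Z). Use one coordinate per player for each integer $j$ with $\theta_j:=2^{-j}\in[\rho^{1/3},\rho^{1/4}]$. With $\ell_j=\sqrt\rho/\theta_j$, set

$$\phi_\infty=\sum_j\Big(\tfrac{\theta_j^2}2(x_j^2-y_j^2)-\theta_jx_jy_j\Big),\qquad\phi_k=\phi_\infty-c_1\rho\sum_j\varsigma_{j,k}\,\kappa(x_j/\ell_j).$$

Only one frequency is excited at a time, from the slowest to the fastest. Each still contributes order $\rho$ to the squared residual at time $T$.

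**Example 3** (Theorem 4(b)). Let $x,y\in[-1,1]$, $\mu_k=c_1\bar\rho_k^{\,p}$ and $\ell_k=\bar\rho_k^{\,1-p}$. Under S and M, set $f_\infty^{(1)}=f_\infty^{(2)}=\frac\sigma8(x-y)^2$ and

$$B_k(x,y)=\mu_k\Big(1-\frac{|x-y|}{\ell_k}\Big)_+^2\Big(\frac{x+y}2-\varsigma_k\Big),\qquad g_k^{(1)}=\int_0^xB_k(s,y)\,ds,\qquad g_k^{(2)}=\int_0^yB_k(x,s)\,ds.$$

Under Z, set $\phi_\infty=0$ and $\phi_k=\frac{\mu_k}2\big((x-\varsigma_k)^2-(y-\varsigma_k)^2\big)$.

## 6 Conclusions

When perturbations are measured in costs, EG and OG obey three different sharp rates, and zero-sum games are polynomially more robust than general monotone games. Two questions remain open. Example 2 has dimension $\Theta(\log(1/\rho))$, and we do not know whether the logarithm is necessary in fixed dimension. We also do not know the corresponding rates on unbounded action sets, where the perturbations would need a weighted norm.

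## A Proof of Lemma 1

Rescale so that $L=D=1$, and put $\Delta=z-y$. We may assume $\rho>0$ and $\Delta\ne0$. Let $\tau\in(0,1]$.

**Assumption S.** The map $G_k$ is $2$-Lipschitz. Taylor's formula in player $i$'s action gives

$$\big|g_k^{(i)}(z^{(i)}-\tau\Delta^{(i)},z^{(-i)})-g_k^{(i)}(z)+\tau\langle G_k^{(i)}(z),\Delta^{(i)}\rangle\big|\le\tau^2\|\Delta^{(i)}\|^2.$$

Summing over $i$ yields $|\langle G_k(z),\Delta\rangle|\le2\rho/\tau+\tau\|\Delta\|^2$. The choice $\tau=\min\{1,\sqrt\rho/\|\Delta\|\}$ proves (4). To obtain (3), apply (4) to $G_j(z)$ and $G_k(y)$ and use monotonicity of $F_\infty$.

**Assumption M.** Let $\bar x=(y+z)/2$. Define $X^{(i)}=\bar x^{(i)}+U_i\Delta^{(i)}$, where the $U_i$ are independent and uniform on $[-\tau/2,\tau/2]$. Since $\mathcal Z$ is a product, $X\in\mathcal Z$. Also $\mathbb EX=\bar x$ and $\mathbb E\|X-\bar x\|^2=\tau^2\|\Delta\|^2/12$. Monotonicity of $F_j$ gives

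$$0\le\mathbb E\langle F_j(z)-F_j(X),z-X\rangle=\tfrac12\langle F_j(z)-\mathbb EF_j(X),\Delta\rangle+\mathbb E\langle F_j(X)-F_j(\bar x),X-\bar x\rangle.$$

Hence $\langle F_j(z)-\mathbb EF_j(X),\Delta\rangle\ge-\tau^2\|\Delta\|^2/6$. In the same way, $\langle\mathbb EF_k(X)-F_k(y),\Delta\rangle\ge-\tau^2\|\Delta\|^2/6$.

The quantity $\langle F_j^{(i)}(X)-F_k^{(i)}(X),\Delta^{(i)}\rangle$ is the derivative of $(f_j^{(i)}-f_k^{(i)})(X)$ with respect to $U_i$. Integrating first in $U_i$ bounds the absolute value of its expectation by $2\max|f_j^{(i)}-f_k^{(i)}|/\tau$. Adding these estimates gives

$$\langle F_j(z)-F_k(y),\Delta\rangle\ge-4\rho/\tau-\tau^2\|\Delta\|^2/3.$$

Take $\tau=\min\{1,(\rho/\|\Delta\|^2)^{1/3}\}$.

**Assumption Z.** Convexity and concavity give

$$\langle F_j(z),\Delta\rangle\ge\phi_j(z^{(1)},y^{(2)})-\phi_j(y^{(1)},z^{(2)}),\qquad\langle F_k(y),\Delta\rangle\le\phi_k(z^{(1)},y^{(2)})-\phi_k(y^{(1)},z^{(2)}).$$

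The difference is at least $-2\max|\phi_j-\phi_k|\ge-2\rho$. $\square$

## B Omitted proofs for last-iterate convergence

Let $\chi=0$ for EG and $\chi=1$ for OG. For $k\ge1$, write $H_k=\eta F_{k-1}$, which is $\sigma$-Lipschitz, and set

$$u_k=z_{k-1}-z_k,\qquad\delta_k=z_k-w_k,\qquad b_k=H_k(z_k)-H_k(w_k),\qquad a_k=u_k+b_k.$$

The projections in (2) give

$$n_k:=u_k-H_k(w_k)\in N_{\mathcal Z}(z_k),\qquad m_k:=u_k+\delta_k-H_k(v_{k-1})\in N_{\mathcal Z}(w_k).$$

Thus $a_k=H_k(z_k)+n_k$, $\|b_k\|\le\sigma\|\delta_k\|$ and $\langle m_k,\delta_k\rangle\le0$. For $k\ge2$, put

$$s_k=u_k-a_{k-1},\qquad d_k=\|s_k\|^2+\|\delta_k\|^2,\qquad\epsilon_k=\langle n_k,\delta_k\rangle\ge0.$$

Since $u_k-u_{k-1}=s_k+b_{k-1}$, for $k\ge3$ we have

$$\|u_k-u_{k-1}\|^2\le2(d_k+d_{k-1}).\tag{6}$$

### B.1 Accumulated discretization errors

**Lemma 3.** *Suppose that (5) holds, $[k_0,k_1]$ is an $R$-window, and $k_0<i\le j\le k_1$. Then*

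$$R_j^2+\sum_{k=i+1}^j(d_k+\epsilon_k)\le C\big(\|u_i\|^2+d_i+(j-i)\omega(R)\big).$$

*Moreover, $\|u_i\|^2+d_i\le CR^2$.*

*Proof.* The last claim follows from $\|s_i\|\le2R$, and the case $i=j$ is immediate.

Fix $k\in[k_0+2,k_1]$. The points $z_{k-2},z_{k-1},z_k,w_{k-1},w_k$ lie within distance $R$ of $z_{k-1}$. On their convex hull, (5) therefore holds with error $\bar\omega:=2\omega(R)$. Put

$$q=\tfrac12(z_{k-2}+w_k),\qquad q'=\tfrac12(z_{k-2}+z_k).$$

We have $q'-q=\delta_k/2$, $q'-z_{k-1}=(u_{k-1}-u_k)/2$ and $z_{k-1}-v_{k-1}=\chi\delta_{k-1}$. By (6),

$$\|q-v_{k-1}\|^2+\|q'-v_{k-1}\|^2\le C(d_k+d_{k-1}).\tag{7}$$

*Step 1: the change of game.* Let $\Gamma=H_k(v_{k-1})-H_{k-1}(v_{k-1})$, $y\in\{q,q'\}$ and $\tau\in(0,1]$. Apply (5) to the points $v_{k-1}+\tau(y-v_{k-1})$ and $v_{k-1}$, using $H_k$ and $H_{k-1}$ in both orders. The Lipschitz property gives

$$|\langle\Gamma,y-v_{k-1}\rangle|\le\bar\omega/\tau+\tau\|y-v_{k-1}\|^2.$$

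Since $\delta_k=2(q'-q)$, (7) implies

$$|\langle\Gamma,\delta_k\rangle|\le4\bar\omega/\tau+C\tau(d_k+d_{k-1}).\tag{8}$$

*Step 2: the sum of $d_k$.* Let $\nu=\langle n_{k-1},z_{k-1}-z_k\rangle\ge0$. Use $a_{k-1}=u_k-s_k$ and $a_k=u_k+b_k$, and then (5) and $\langle n_k,z_k-z_{k-1}\rangle\ge0$. This gives

$$\begin{aligned}\|a_{k-1}\|^2-\|a_k\|^2&=\|s_k\|^2-\|b_k\|^2+2\langle a_k-a_{k-1},z_k-z_{k-1}\rangle\\&\ge\|s_k\|^2-\|b_k\|^2+2\nu-2\bar\omega.\end{aligned}$$

Because $\langle n_{k-1},z_{k-1}-w_k\rangle\ge0$ and $\langle m_k,\delta_k\rangle\le0$,

$$\nu\ge\langle m_k-n_{k-1},\delta_k\rangle=\langle s_k+\delta_k+\chi b_{k-1}-\Gamma,\delta_k\rangle.$$

Set $V_k=\|a_k\|^2+\chi\|b_k\|^2$. Substitute the bound on $\nu$, after using $2\nu\ge\nu$ in the case of OG. We find that $V_{k-1}-V_k+2\bar\omega+2|\langle\Gamma,\delta_k\rangle|$ is at least

$$\begin{cases}\|s_k+\delta_k\|^2+(1-\sigma^2)\|\delta_k\|^2&\text{for EG},\\ \|s_k+\frac12\delta_k\|^2+\|b_{k-1}+\frac12\delta_k\|^2+(\frac12-2\sigma^2)\|\delta_k\|^2&\text{for OG}.\end{cases}$$

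Both expressions are at least $3cd_k$ for some $c>0$. Taking $\tau$ to be a small constant in (8) gives $V_{k-1}-V_k\ge2cd_k-cd_{k-1}-C\bar\omega$. Summing,

$$V_j+c\sum_{k=i+1}^jd_k\le V_i+cd_i+C(j-i)\bar\omega.\tag{9}$$

*Step 3: the sum of $\epsilon_k$.* Put $\hat a=H_k(q)+m_k$. Then $\hat a-u_k=\delta_k+H_k(q)-H_k(v_{k-1})$. Also $a_{k-2}=u_{k-1}-s_{k-1}$. By (6) and (7), the vectors $\hat a$, $a_k$ and $a_{k-2}$ all lie within $C\sqrt{d_k+d_{k-1}}$ of $u_k$. Consider

$$\Sigma=\langle a_k-\hat a,z_k-q\rangle+\langle a_{k-2}-\hat a,z_{k-2}-q\rangle,$$

and note that

$$z_k-q=\tfrac12(z_k-z_{k-2})+\tfrac12\delta_k,\qquad z_{k-2}-q=-\tfrac12(z_k-z_{k-2})+\tfrac12\delta_k.$$

Applying (5) to both terms of $\Sigma$ gives

$$\Sigma\ge-2\bar\omega+\langle n_k,z_k-q\rangle+\langle n_{k-2},z_{k-2}-q\rangle-\langle m_k,\delta_k\rangle\ge-2\bar\omega+\tfrac12\epsilon_k.$$

On the other hand, $z_{k-2}-z_k=a_k+a_{k-2}-b_k+s_{k-1}$, so

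$$2\Sigma=\|a_{k-2}\|^2-\|a_k\|^2+\langle a_k-a_{k-2},b_k-s_{k-1}\rangle+\langle a_k+a_{k-2}-2\hat a,\delta_k\rangle.$$

Consequently,

$$\epsilon_k\le\|a_{k-2}\|^2-\|a_k\|^2+C(d_k+d_{k-1})+4\bar\omega.$$

Sum this over $i<k\le j$ and use (9). The lemma follows because $V_i+\|a_{i-1}\|^2\le C(\|u_i\|^2+d_i)$ and $R_j^2\le C(V_j+d_j)$. $\square$

### B.2 Proof of Lemma 2

Let $k-h<i\le k$ and $j=i-h$. Then $\|w_i-w_j\|\le2hR$. We have $\langle n_i,w_i-w_j\rangle\ge-\epsilon_i$, and the same holds with $i$ and $j$ exchanged. Since $u_i=H_i(w_i)+n_i$, (5) gives

$$\langle u_i-u_j,w_i-w_j\rangle\ge-2\omega(hR)-\epsilon_i-\epsilon_j.$$

Expanding $z_{i-1}-z_{j-1}=(z_i-z_j)+(u_i-u_j)$ and using Young's inequality, we obtain

$$\begin{aligned}h^2\big(E_h(i-1)-E_h(i)\big)&=\|u_i-u_j\|^2+2\langle u_i-u_j,w_i-w_j\rangle+2\langle u_i-u_j,\delta_i-\delta_j\rangle\\&\ge\tfrac12\|u_i-u_j\|^2-4\omega(hR)-2(\epsilon_i+\epsilon_j)-4(d_i+d_j).\end{aligned}$$

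Sum over $i$ and apply Lemma 3 on $(k-2h,k]$:

$$\frac1h\sum_{i=k-h+1}^k\|u_i-u_{i-h}\|^2\le2h\big(E_h(k-h)-E_h(k)\big)+C\omega(hR)+\frac{CR^2}h.\tag{10}$$

Let $\bar u$ and $\bar u'$ be the averages of $u_i$ over $(k-h,k]$ and $(k-2h,k-h]$. The parallelogram law reads

$$\tfrac12\big(E_h(k)+E_h(k-h)\big)=E_{2h}(k)+\tfrac14\|\bar u-\bar u'\|^2.$$

By Jensen's inequality, $\|\bar u-\bar u'\|^2$ is at most the left side of (10). Substituting and solving for $E_h(k)$ proves the lemma. $\square$

### B.3 Proof of Theorem 1

*Step 1: one window.* Let $2\le h_0\le h_1$ be powers of two and put $W=h_0^3+2h_1^2$. Suppose that $[k-W,k]$ is an $R$-window. We claim that

$$R_k^2\le C_1\Big(\frac{D^2}{h_1^2}+\frac{R^2}{h_0}+h_0^3\sum_{h=1,2,4,\dots,h_1}\omega(hR)\Big),\tag{11}$$

where $C_1$ depends only on $\sigma$.

For powers of two $h\in[h_0,h_1]$, let $\bar E_h$ be the maximum of $E_h(i)$ over $k-h_0^3-h_1h\le i\le k$. Given $h<h_1$ and such an $i$, apply Lemma 2 successively at $i,i-h,\dots,i-(h_1-1)h$. These times satisfy the hypothesis of that lemma and lie in the range defining $\bar E_{2h}$. Since $E_h\le D^2/h^2$ and $\big(\frac{h-1}{h+1}\big)^{h_1}\le e^{-h_1/h}$, we obtain

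$$\bar E_h\le\bar E_{2h}+C\omega(hR)+\frac{CR^2}h+\frac{D^2}{h^2}e^{-h_1/h}.$$

Sum over $h$, using $\bar E_{h_1}\le D^2/h_1^2$ and $\sum_{l\ge1}4^le^{-2^l}<\infty$:

$$\bar E_{h_0}\le C\Big(\frac{D^2}{h_1^2}+\frac{R^2}{h_0}+\sum_h\omega(hR)\Big).\tag{12}$$

Now split $(k-h_0^3,k]$ into $h_0^2$ blocks of length $h_0$. By Lemma 3, some block $I=(i-h_0,i]$ satisfies $\sum_{l\in I}d_l\le C(R^2/h_0^2+h_0\omega(R))$. By (6) and Cauchy–Schwarz, $\|u_i-u_j\|^2\le4h_0\sum_{l\in I}d_l$ for every $j\in I$. Comparing $u_i$ with the average over $I$ gives

$$\|u_i\|^2+d_i\le2\bar E_{h_0}+C\big(R^2/h_0+h_0^2\omega(R)\big).$$

Lemma 3 from $i$ to $k$, together with (12), proves (11).

*Step 2: removing $R$.* Fix a power of two $h_0\ge\max\{2,4C_1\}$, depending only on $\sigma$. Put

$$\psi_k=\max\{r,3D/\sqrt k\},\qquad K=\max\Big\{1,\max_{1\le k\le T}R_k/\psi_k\Big\}.$$

If $\psi_k\ge D/h_0^2$, then $R_k\le2D\le2h_0^2\psi_k$.

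Otherwise, let $h_1$ be the largest power of two not exceeding $D/\psi_k$. Then $h_1\ge h_0^2$ and $W\le3h_1^2\le k/3$. Hence $[k-W,k]$ is an $R$-window with $R=\sqrt2K\psi_k$. The properties of $\omega$ and the hypothesis on $r$ give

$$\sum_h\omega(hR)\le\sqrt2K\sum_h\omega(h\psi_k)\le\frac{\sqrt2K}{\log2}\int_r^{2D}\frac{\omega(s)}s\,ds\le3K\psi_k^2.$$

Since $D/h_1\le2\psi_k$, (11) yields $R_k^2/\psi_k^2\le4C_1+K^2/2+3C_1h_0^3K$. Taking the maximum over $k$ in both cases gives $K^2\le C+CK+K^2/2$. Therefore $K\le C$, and in particular $R_T+R_{T-1}\le Cr$.

For EG, $\eta\,r_{T-1}^{tan}(z_T)\le\|a_T\|\le R_T$. For OG,

$$\eta\,r_{T-1}^{tan}(w_T)\le\|H_T(w_T)+m_T\|\le\|u_T+\delta_T\|+\|w_T-w_{T-1}\|\le2R_T+R_{T-1}.\qquad\square$$

### B.4 Proof of Theorem 2

Rescale so that $L=D=1$, and regard $\lfloor T/2\rfloor$ as the initial time. By Lemma 1, (5) holds with $\omega(s)=6\max\{\rho,\rho^ps^{2-2p}\}$.

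Take $r=2T^{-1/2}+4\Phi(\rho)$, so that $r\ge4\sqrt\rho$. The integral in Theorem 1 is at most $15\rho^p$ under S and M, and at most $3\rho\log(1/\rho)$ under Z. In each case it is at most $r^2$. Theorem 1 therefore bounds $r_{T-1}^{tan}(v_T)$. By (4),

$$\mathrm{TGap}(v_T)\le\mathrm{Gap}(v_T)\le r_{T-1}^{tan}(v_T)+3\sqrt\rho.$$

For the last claim, let $G'$ be the component of $G_{T-1}(v_T)$ parallel to the affine hull of $\mathcal Z$. Every normal cone contains the orthogonal directions, so $r_\infty^{tan}(v_T)\le r_{T-1}^{tan}(v_T)+\|G'\|$. Apply (4) with $y$ at the two ends of the diameter of the ball parallel to $G'$. This gives $2\iota\|G'\|\le6\sqrt\rho$. $\square$

## C Omitted proofs for tightness and convergence of play

### C.1 Resonance of a slow rotation

**Lemma 4.** *There are absolute constants $c_0,C_0,\theta_0>0$ with the following properties. Let $0<\theta\le\theta_0$, $\alpha=\theta^2+\mathrm i\theta$ and $A>0$. Run EG or OG without constraints in $\mathbb C=\mathbb R^2$, with $\eta=1$.*

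*(a) If $F_k(\zeta)=\alpha\zeta$ and $z_0=w_0=A$, then $|z_k|,|w_k|\in[c_0A,C_0A]$ for $k\le\theta^{-2}$.*

*(b) If $T\ge\theta^{-2}$, there are $\varsigma_k\in\{-1,0,1\}$, vanishing unless $\theta^{-2}/4\le T-1-k<\theta^{-2}$, such that the run with $F_k(\zeta)=\alpha\zeta-A\theta^2\varsigma_k$ and $z_0=w_0=0$ satisfies*

$$|z_k|,|w_k|\le C_0A\quad(k\le T),\qquad\operatorname{Im}(\alpha v_T)\ge c_0A\theta.$$

*Proof.* The iteration is $(z_{k+1},w_{k+1})^\top=Q(z_k,w_k)^\top+A\theta^2\varsigma_k(1-\alpha,1)^\top$, where

$$Q=\begin{pmatrix}1-\alpha+\alpha^2&0\\1-\alpha&0\end{pmatrix}\ \text{for EG},\qquad Q=\begin{pmatrix}1-\alpha&\alpha^2\\1&-\alpha\end{pmatrix}\ \text{for OG}.$$

In both cases one eigenvalue is $\xi=\exp(-\mathrm i\theta+O(\theta^2))$, with eigenvector $(1,1)+O(\theta)$. The other is $O(\theta)$, with eigenvector $(0,1)+O(\theta)$. For $0\le m\le\theta^{-2}$, the number $|\xi|^m$ lies between two positive absolute constants. For such $m$, applying $Q^m$ to a vector $(1,1)+O(\theta)$ gives a vector with both entries $\xi^m+O(\theta)$. This proves (a). It also proves the upper bound in (b), since at most $\theta^{-2}$ forcing terms contribute.

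Let $\lambda_m$ be the entry of $Q^m(1-\alpha,1)^\top$ corresponding to the played action. For $m\in[\theta^{-2}/4,\theta^{-2})$, choose $\varsigma_{T-1-m}=\operatorname{sign}\operatorname{Re}\lambda_m$. Then

$$\operatorname{Re}v_T=A\theta^2\sum_m|\operatorname{Re}\lambda_m|.$$

The argument of $\xi$ is $-\theta(1+O(\theta))$. Hence, among any $\lceil10/\theta\rceil$ consecutive values of $m$, at least a quarter satisfy $|\operatorname{Re}\xi^m|\ge|\xi|^m/2$. It follows that $\operatorname{Re}v_T\ge cA$ for small $\theta$. Finally, $\operatorname{Im}(\alpha v_T)=\theta\operatorname{Re}v_T+\theta^2\operatorname{Im}v_T\ge c_0A\theta$. $\square$

### C.2 Proof of Theorem 3

Use the normalization of Section 5, in which $LD^2=8\sigma$. Let $c_1=\min\{\sigma/32,1/(2C_0)\}$, and take $\rho_*$ sufficiently small.

Suppose first that $T\ge\Phi(\rho)^{-2}$. It suffices to obtain total gap at least $c\Phi(\rho)$. We start at the origin, which is an equilibrium of the limit game.

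**Assumptions S and M.** Use Example 1, with the signs from Lemma 4(b). We have $\sum_i\max|g_k^{(i)}|\le3c_1\rho$, so $\rho_k\le\rho$. Identify $x$ and $y$ with complex numbers, and put $e=x_1-y_1$. Then

$$F_k^{(1)}=\theta^2x+\mathrm i\theta y+\tfrac\sigma4e-c_1\theta^2\varsigma_k\kappa'(e/\ell),\qquad F_k^{(2)}=\theta^2y+\mathrm i\theta x-\tfrac\sigma4e-c_1\theta^2\varsigma_k\kappa'(e/\ell).$$

The Lipschitz constant is at most $\theta^2+\theta+\sigma/2+2c_1\le\sigma$. The terms containing $\mathrm i\theta$ form a skew-symmetric map, so the limit is monotone. Under M, where $\ell=\theta$, differences between any two points satisfy

$$\langle\Delta F_k,\Delta z\rangle\ge\theta^2\|\Delta z\|^2+\tfrac\sigma4|\Delta e|^2-\sqrt2c_1\theta\,|\Delta e|\,\|\Delta z\|\ge0,$$

because $2c_1^2\le\sigma$. Thus every stage game is monotone.

On the diagonal $x=y=\zeta$, both components of $F_k$ equal $\alpha\zeta-c_1\theta^2\varsigma_k$. Both players therefore follow the run of Lemma 4(b) with $A=c_1$. Their iterates have norm at most $1/2$, so the projections are inactive up to time $T$.

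At $v_T$, the derivative of $f_\infty^{(1)}$ in $x_2$ is at least $c_0c_1\theta$, and the second derivative is $\theta^2$. Decreasing $x_2$ by $1/2$ is feasible and gains at least $c_0c_1\theta/2-\theta^2/8\ge c\Phi(\rho)$.

**Assumption Z.** Use Example 2, which has $J\ge\frac1{12}\log_2(1/\rho)-1$ frequencies. For small $\rho$ we have $T\ge\rho^{-2/3}\ge\theta_j^{-2}$. Take $\varsigma_{j,k}$ from Lemma 4(b) with $\theta=\theta_j$. These signs vanish unless $T-1-k\in[4^{j-1},4^j)$. At most one frequency is therefore perturbed at any time, and $\sum_i\max|g_k^{(i)}|\le3c_1\rho$.

The derivative of the perturbation in $x_j$ has Lipschitz constant at most $c_1\rho/\ell_j^2=c_1\theta_j^2$. Hence $\phi_k$ is convex-concave. Its operator has Lipschitz constant at most $\rho^{1/4}+2\sqrt\rho\le\sigma$.

Put $\zeta_j=x_j+\mathrm iy_j$. While $|\zeta_j|\le\ell_j$, the $j$-th block of $F_k$ is

$$(\theta_j^2+\mathrm i\theta_j)\zeta_j-c_1\ell_j\theta_j^2\varsigma_{j,k}.$$

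Lemma 4(b) with $A=c_1\ell_j$ keeps every iterate in this region up to time $T$. Since $\sum_j\ell_j^2\le2\rho^{1/3}\le1/4$, the projections are inactive.

At $v_T$, each of the $J$ coordinates of Player 2's gradient is at least $c_0c_1\sqrt\rho$. The Hessian of that player's cost in $y$ has norm at most $\sqrt\rho$. A move of length $1/2$ against the gradient is feasible and gains at least

$$\tfrac12c_0c_1\sqrt{J\rho}-\tfrac18\sqrt\rho\ge c\Phi(\rho).$$

**Short horizons.** If $T<\Phi(\rho)^{-2}$, it suffices to obtain total gap at least $c/\sqrt T$. Put $\theta=T^{-1/2}$ and use the unperturbed game $\phi=\frac{\theta^2}2(x^2-y^2)-\theta xy$, started at $(c_1,0)$. It satisfies all three assumptions. By Lemma 4(a), the iterates have norm at most $1/2$ and $\|F_\infty(v_T)\|\ge c_0c_1\theta$. One player therefore gains at least $c_0c_1\theta/4-\theta^2/8\ge c\theta$ by moving a distance $1/2$. $\square$

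### C.3 Proof of Theorem 4

**(a)** We combine Lemma 1 with the standard quasi-Fejér argument, using the notation of Appendix B. Let $z^*$ be an equilibrium of the limit game. By (3),

$$\langle H_k(w_k),w_k-z^*\rangle\ge-\gamma_k,\qquad\gamma_k:=6D^2\max\{\rho_{k-1},\rho_{k-1}^p\},$$

and $\sum_k\gamma_k<\infty$. Put $X_k=\|w_k-v_{k-1}\|$. Nonexpansiveness of the projection gives $\|\delta_k\|\le\sigma X_k$. The normal cone inequalities for $n_k$ and $m_k$ give

$$\langle u_k,z_k-z^*\rangle\ge\langle H_k(w_k),\delta_k\rangle-\gamma_k\ge\langle u_k+\delta_k,\delta_k\rangle-\sigma X_k\|\delta_k\|-\gamma_k.$$

Expanding $\|z_{k-1}-z^*\|^2$ and using $2\sigma X_k\|\delta_k\|\le\sigma^2X_k^2+\|\delta_k\|^2$, we obtain

$$\|z_k-z^*\|^2\le\|z_{k-1}-z^*\|^2-\|z_{k-1}-w_k\|^2+\sigma^2X_k^2+2\gamma_k.$$

For EG, $\|z_{k-1}-w_k\|=X_k$. For OG and $k\ge2$, we have $X_k\le\|z_{k-1}-w_k\|+\sigma X_{k-1}$, so $\|z_{k-1}-w_k\|^2\ge\frac12X_k^2-\sigma^2X_{k-1}^2$. In both cases, $\Lambda_k=\|z_k-z^*\|^2+\chi\sigma^2X_k^2$ satisfies

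$$\Lambda_k\le\Lambda_{k-1}-cX_k^2+2\gamma_k.$$

Hence $X_k\to0$, and $\|z_k-z^*\|$ converges for every equilibrium $z^*$. It follows that $\delta_k$, $u_k$ and $a_k$ tend to zero. By (4), $\mathrm{Gap}(z_k)\le D\|a_k\|/\eta+o(1)\to0$, so every cluster point of $(z_k)$ is an equilibrium. Taking $z^*$ to be a cluster point shows that $z_k$ and $w_k$ converge to it.

**(b)** Use Example 3 with $c_1=\sigma/32$ and $\varsigma_k=\pm1$. Under Z, the games are convex-concave and $\sigma$-smooth, and $\sum_i\max|g_k^{(i)}|\le4\mu_k$. Under S and M, integration gives $\sum_i\max|g_k^{(i)}|\le\frac83\mu_k\ell_k=\frac83c_1\bar\rho_k$. In all cases $\rho_k\le\bar\rho_k$.

Under S and M, write $s=(x+y)/2$, $e=x-y$ and $\beta=(1-|e|/\ell_k)_+$. Almost everywhere,

$$\partial_sB_k=\mu_k\beta^2,\qquad|\partial_eB_k|\le4\mu_k\beta/\ell_k.$$

Since $\mu_k\le c_1\ell_k\le c_1$, the map $G_k=(B_k,B_k)$ is $9c_1$-Lipschitz. The limit is monotone and $(\sigma/2)$-smooth, so $F_k$ is $\sigma$-Lipschitz. Under M we have $\mu_k=c_1\ell_k^2$. The quadratic form of the Jacobian of $F_k$ in a direction $(\dot s,\dot e)$ is then at least

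$$\tfrac\sigma4\dot e^2+2c_1(\ell_k\beta\dot s)^2-8c_1|\ell_k\beta\dot s|\,|\dot e|\ge0.$$

A Lipschitz map on a square with this property almost everywhere is monotone, so Assumption M holds.

Start at the origin. In all three cases the iterates stay on the diagonal, where each coordinate follows (2) on $[-1,1]$ with $F_k(\zeta)=\mu_k(\zeta-\varsigma_k)$ and $\mu_k\le1/32$. While $\varsigma_k=1$ and $z_k\le1/2$, we have $w_{k+1}\le3/4$, and hence $z_{k+1}\ge z_k+\mu_k/4$. Since $\sum_k\mu_k=\infty$, eventually $z_k>1/2$. Then use $\varsigma_k=-1$ until $z_k<-1/2$, and repeat. As $|w_k-z_k|\le1/16$, neither sequence converges. $\square$
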